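# Learning Rule Sets over Independent Features: An Almost Polynomial Algorithm and a Matching Lower Bound under ETH

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how long it takes to learn a set of if-then rules when the answer must itself be a small set of rules. Suppose the target has $s$ rules with set-valued literals over $d$ independent features, every feature value has at least constant probability, and labels are flipped at random at a known constant rate below one half. We give a covering algorithm that returns at most $\lceil s\ln(4/\varepsilon)\rceil$ rules with error at most $\varepsilon$ in time $\mathrm{poly}(d)\,(s/\varepsilon)^{O(\log\log(s/\varepsilon))}$. It uses either membership queries or, when the value probabilities are randomly perturbed, only polynomially many random examples.

Assuming the randomized exponential time hypothesis (ETH), the exponent is optimal at $\varepsilon=1/s$ among learners that return polynomially many rules. In particular, under that hypothesis DNF formulas cannot be properly learned in polynomial time under the uniform distribution, even with membership queries.

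## 1 Introduction

Rule learners such as IREP [9], RIPPER [5] and IREP++ [6] aim to be fast, to tolerate noise, and to produce a description short enough to read. Dain, Cunningham and Boyer [6] measured speed, accuracy and rule count. They tested scaling on data with independent features, a hidden rule set and randomly flipped labels. This raises a basic question. On such data, how fast can any algorithm recover an accurate rule set that is about as small as the hidden one?

A rule set is a DNF formula, and a learner that must output one is called *proper*. Without this requirement the answer is known for Boolean features. Jackson [14] learns DNF in polynomial time with membership queries under bounded product distributions. Kalai, Samorodnitsky and Teng [15] do so from random examples when the product distribution is randomly perturbed. Neither algorithm outputs rules.

Proper learning has been much slower. Verbeurgt's algorithm [23] lists all short rules and takes time $d^{O(\log(s/\varepsilon))}$. We know of no proper learner for general targets in these settings whose exponent is less than logarithmic. Proper learning is NP-hard for arbitrary distributions [1, 8]. For the uniform distribution, Feldman [8] excludes only learners whose output exceeds the smallest size by at most a small power of a logarithm.

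We close this gap from both sides. For independent features whose values have at least constant probability, and with either queries or perturbed probabilities, the exponent can be lowered to $O(\log\log(s/\varepsilon))$. The output has only $O(\log(1/\varepsilon))$ times as many rules as the target. Under randomized ETH, no learner that returns polynomially many rules has a smaller order of exponent at error $1/s$. So insisting on rules has a superpolynomial cost, and we determine that cost up to a constant in the exponent.

## 2 Algorithm Overview

A pattern $x$ has $d$ categorical features, each with between $2$ and $m$ values, called *levels*. Patterns come from a product distribution $\mu$ in which every level has probability at least a constant $c>0$. Thus $m\le 1/c$.

A *literal* is a test $x_i\in A$, where $A$ is a nonempty proper subset of the levels. A *rule* $R$ is a conjunction of $|R|$ literals on distinct features, and we identify it with its set of literals. A *rule set* predicts 1 on the patterns covered by some rule and 0 elsewhere. The target $f$ is a rule set with at most $s$ rules. Each observed label is flipped independently with a known probability $\eta<1/2$. The error of an output $h$ is $\Pr_\mu[h\ne f]$.

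We consider two settings.

* **Queries.** The learner knows $\mu$ and may ask for the noisy label of any pattern.
* **Smoothed data.** The learner sees only random noisy examples. After $f$ is fixed, each feature's vector of level probabilities is drawn independently from an unknown law with density at most a constant $K$. The density is with respect to Lebesgue measure on all entries but one, and all entries are at least $c$.

The learner is given $s$, $c$, $K$, an accuracy $\varepsilon\le 1/16$ and a failure probability $\delta$. Put

$$k=\Big\lceil \tfrac1c\ln\tfrac{8s}{\varepsilon}\Big\rceil,\qquad t=\Big\lceil s\ln\tfrac4\varepsilon\Big\rceil,\qquad \tau=\frac{\varepsilon}{16t},\qquad \theta_j=\frac{1}{2^j\binom kj}\quad(1\le j\le k).$$

The algorithm grows rules of length at most $k$ and returns at most $t$ of them.

The error rate of a rule is $\mathrm{err}(R)=\Pr[f=0\mid R]$. A *block* $S$ for $R$ is a set of literals on distinct features not used by $R$. Its *interaction* is

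$$(2.1)\qquad \Delta(R,S)=\sum_{S'\subseteq S}(-1)^{|S\setminus S'|}\,\mathrm{err}(R\wedge S').$$

Hats denote estimates from the training data, corrected for noise. Algorithm 1 first builds a pool of nearly pure rules and then runs a covering loop on that pool.

**Algorithm 1:** LEARN(TrainingData)

1. Pool ← ∅; RuleSet ← ∅
2. GROW(the empty rule)
3. **repeat** $t$ times, if Pool is not empty
4. &emsp; NewRule ← a rule in Pool that covers the most remaining patterns
5. &emsp; add NewRule to RuleSet and remove the patterns it covers
6. **return** RuleSet

**Algorithm 2:** GROW($R$)

1. **if** $\widehat{\mathrm{err}}(R)\le\tau$, add $R$ to Pool and **return**
2. **foreach** nonempty feature set $I$ in FINDSETS($R$)
3. &emsp; **foreach** block $S$ whose features are exactly $I$
4. &emsp;&emsp; **if** $\widehat\Delta(R,S)\le-\tfrac12\theta_{|S|}\,\widehat{\mathrm{err}}(R)$, call GROW($R\wedge S$)

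FINDSETS decides which groups of features deserve attention. Its scores and its threshold $\lambda$ are defined in Appendix B.

**Algorithm 3:** FINDSETS($R$)

1. Sets ← {∅}
2. **foreach** feature $i$ not used by $R$, in increasing order
3. &emsp; add $I\cup\{i\}$ to Sets for each $I$ in Sets with $|R|+|I|<k$
4. &emsp; delete each $I$ whose estimated $\mathrm{score}_i(I)$ is below $\lambda$
5. **return** Sets

## 3 Differences from Earlier Learners

**3.1 Growing a Rule** IREP++ adds the single literal with the largest FOIL gain [21]. For one literal, (2.1) is the change in error rate, so it is negative exactly when the FOIL gain is positive. Single literals can be uninformative, as they are for a parity target. GROW therefore adds blocks, and it follows every block that passes the test in step 4.

The test is relative to the current error rate, and this is what keeps the search small. If $R$ can be completed to a target rule, some block of that completion passes. Yet only $k^{O(j)}$ blocks of size $j$ can pass, however many features there are and however small $\mathrm{err}(R)>\tau/2$ has become. Each added literal multiplies the search by only $k^{O(1)}$, for a total of $k^{O(k)}$.

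**3.2 Handling of Categorical Features** IREP++ finds the subset of levels with the largest gain by sorting. That subset need not occur in a target rule, so GROW examines all subsets. This is one reason that our bounds require a constant number of levels.

**3.3 Finding the Blocks** FINDSETS adapts two known searches. With queries it is the bucket search of Goldreich and Levin [10] and Kushilevitz and Mansour [17]. With smoothed data it is the feature construction of [15]. Those methods locate Fourier coefficients of the target. Here they are run inside each partial rule and only propose candidates for step 4.

**3.4 Earlier Guarantees** The closest positive result is that of Blanc, Lange, Qiao and Tan [3], who properly learn decision trees in almost polynomial time with queries. A rule set can be exponentially smaller than any accurate tree, so their result does not apply here. ID3 learns small juntas from smoothed data [4]. Mansour [19] obtains a $\log\log$ exponent for DNF at constant error, but outputs a polynomial. Recent work on agnostic learning [7] and on dependent features [12] is also improper. Lists of candidate terms are built in [2] for arbitrary distributions, in quasi-polynomial time.

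Reductions from covering problems to proper learning appear in [1, 8, 16]. The superpolynomial bounds among them use specially constructed distributions. Ours uses the uniform distribution.

## 4 Results

Hidden constants in the upper bounds depend only on $c$ and $K$.

**4.1 Accuracy and Number of Rules**

**THEOREM 4.1.** *In either setting of Section 2, with probability at least $1-\delta$, Algorithm 1 returns at most $\lceil s\ln(4/\varepsilon)\rceil$ rules, each of length $O(\log(s/\varepsilon))$, with error at most $\varepsilon$. It runs in time*

$$\mathrm{poly}\Big(d,\frac1\delta,\frac1{1-2\eta}\Big)\cdot (s/\varepsilon)^{O(\log\log(s/\varepsilon))}.$$

*With smoothed data, the probability includes the draw of $\mu$, and $(s/\varepsilon\delta)^{O(1)}\log(2d)/(1-2\eta)^2$ examples suffice.*

The proof is completed in Appendix B.

**4.2 Speed** The running time rests on the following bound, proved in Appendix A. It makes no assumption about the target, and it does not involve $d$.

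**THEOREM 4.2.** *Let $f$ be any Boolean function and let $\mu$ be as in Section 2. Suppose the error rate of every rule of length at most $k$ is estimated to within $8^{-k}\tau/16$. Then GROW is called at most $2(2B)^k$ times, where $B=300\cdot 2^m k^2\ln(2/\tau)/c^2$.*

**4.3 Limits on Speed** Randomized ETH [13] states that, for some $\beta_0>0$, no bounded-error algorithm decides 3SAT on $\nu$ variables in time $O(2^{\beta_0\nu})$.

**THEOREM 4.3.** *Assume randomized ETH. For every $C\ge1$ there is $\gamma>0$ for which no algorithm does the following for all large $s$. Given random examples and membership queries for a target with at most $s$ rules, it runs in time $s^{\gamma\log\log s}$ and, with probability at least $2/3$, returns at most $s^C$ rules with error at most $1/s$.*

*This holds with no noise and with at most $(\log_2 s)^2$ Boolean features. It holds for the uniform distribution, and also for smoothed data in which each feature's mean is drawn uniformly from $[1/3,2/3]$.*

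A polynomial time learner can write down only polynomially many rules, so we obtain the following.

**COROLLARY 4.1.** *Assume randomized ETH. No algorithm with membership queries properly learns $s$-term DNF formulas under the uniform distribution in time $\mathrm{poly}(d,s,1/\varepsilon)$.*

The proof is in Appendix C. Its main difficulty is that the reduction must answer queries about a small rule set without knowing the rules. We build a function in which any one of several stages can object to a pattern. A small hitting set lets a short rule rule out the objections of all lower stages at once. Without such a set, a rule must spend many literals on every stage.

## 5 Summary

For independent features whose levels have at least constant probability, a covering algorithm recovers a nearly smallest rule set from noisy labels in almost polynomial time. It needs either queries or smoothed data. Under randomized ETH its $\log\log$ exponent is the right one at error $1/s$, even if any fixed polynomial number of rules is allowed.

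The lower bound does not settle the case of constant error. The upper bound does not cover dependent features or an unbounded number of levels. Our constants are large, and we make no claim about practical running time.

## A Proof that the Search Is Complete and Small

Fix a rule $R$. Let $g$ be the function of the features outside $R$ that gives the probability of $f=0$, conditional on those features and on $R$. Then $0\le g\le1$ and $\mathbb E g=\mathrm{err}(R)$. Norms are taken with respect to $\mu$.

We use the standard orthogonal decomposition [20, Chapter 8]

$$g=\sum_I g^{I},\qquad g^{I}=\sum_{J\subseteq I}(-1)^{|I\setminus J|}\,\mathbb E[g\mid x_J].$$

Let $S$ be a block on the feature set $I$, and view each literal $\ell$ as an indicator. Independence and (2.1) give

$$\Delta(R,S)=\mathbb E\Big[g\prod_{\ell\in S}\Big(\frac{\ell}{\mu(\ell)}-1\Big)\Big].$$

Each factor has mean zero and second moment at most $1/c$. The product is therefore orthogonal to every component but $g^I$, and

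$$(\mathrm A.1)\qquad |\Delta(R,S)|\le c^{-|S|/2}\,\|g^{I}\|_2 .$$

**DEFINITION A.1.** *A nonempty block $S$ is useful for $R$ if $\Delta(R,S)\le-\theta_{|S|}\,\mathrm{err}(R)$.*

**LEMMA A.1.** *Let $T$ be a rule with $|T|\le k$ and $\mathrm{err}(T)=0$. If $R\subseteq T$ and $\mathrm{err}(R)>0$, then some block $S\subseteq T\setminus R$ is useful for $R$.*

*Proof.* Inverting (2.1) gives $\mathrm{err}(T)=\sum_{S\subseteq T\setminus R}\Delta(R,S)$. The empty block contributes $\mathrm{err}(R)$. If no block were useful, then

$$0=\mathrm{err}(T)\ge \mathrm{err}(R)\Big(1-\sum_{j=1}^k\binom kj\theta_j\Big)=2^{-k}\,\mathrm{err}(R)>0.\qquad\square$$

**LEMMA A.2.** *If $\mathrm{err}(R)\ge\tau/2$ and $1\le j\le k$, then at most $B^j$ blocks of size $j$ satisfy $|\Delta(R,S)|\ge\theta_j\,\mathrm{err}(R)/3$.*

*Proof.* We use hypercontractivity in the following form [20, Chapter 10]. On a product space whose levels have probability at least $c$, every function $G$ of degree at most $j$ satisfies $\|G\|_p\le(p/c)^{j/2}\|G\|_2$ for all $p\ge2$.

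Put $\alpha=\mathrm{err}(R)$, $p=\ln(2/\tau)$ and $G=\sum_{|I|=j}g^I$. Hölder's inequality and $0\le g\le 1$ give

$$\|G\|_2^2=\mathbb E[gG]\le\alpha^{1-1/p}(p/c)^{j/2}\|G\|_2 .$$

Since $\alpha^{-1/p}\le e$, we obtain the usual level-$j$ inequality

$$\sum_{|I|=j}\|g^I\|_2^2\le e^2\alpha^2(p/c)^j .$$

By (A.1), the feature set of each block being counted has $\|g^I\|_2^2\ge c^j\theta_j^2\alpha^2/9$. Also $\theta_j\ge(2k)^{-j}$. So there are at most $9e^2(4k^2p/c^2)^j$ such feature sets. Each carries at most $2^{mj}$ blocks, and $36e^2<300$. $\square$

**LEMMA A.3.** *Assume the accuracy stated in Theorem 4.2, and let $\widehat{\mathrm{err}}(R)>\tau$. Then $\mathrm{err}(R)\ge\tau/2$. Among blocks with $|R|+|S|\le k$, every useful block passes the test in step 4 of GROW, and every block that passes has $\Delta(R,S)\le-\theta_{|S|}\,\mathrm{err}(R)/3$.*

*Proof.* Write $\alpha=\mathrm{err}(R)$ and $\theta=\theta_{|S|}$, and note that $\theta\ge4^{-k}$. We have $\alpha\ge15\tau/16$, so $|\widehat{\mathrm{err}}(R)-\alpha|\le\alpha/15$. The sum (2.1) has at most $2^k$ terms, so $|\widehat\Delta-\Delta|\le4^{-k}\tau/16\le\theta\alpha/15$.

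The threshold in step 4 lies between $-8\theta\alpha/15$ and $-7\theta\alpha/15$. A useful block has $\widehat\Delta\le-14\theta\alpha/15$ and so passes. A block that passes has $\Delta\le-6\theta\alpha/15$. $\square$

*Proof of Theorem 4.2.* Each call is described by the sequence of blocks that led to it. For total length $l\le k$ there are at most $2^l$ sequences of block sizes. By Lemmas A.2 and A.3, each is realized by at most $B^l$ sequences of blocks. Finally, $\sum_{l\le k}(2B)^l\le2(2B)^k$. $\square$

## B Proof that the Algorithm Learns

Call a target rule *short* if its length is at most $k$. Below, "polynomial" means $(s/\varepsilon\delta)^{O(1)}$. In particular $2^{O(k)}$ is polynomial.

**B.1 The Scores** With $g$ as in Appendix A, define

$$\mathrm{score}_i(I)=\begin{cases}\displaystyle\sum_{J:\ J\cap\{1,\dots,i\}=I}\|g^J\|_2^2&\text{with queries,}\\[3mm] \|g^I\|_2^2&\text{with smoothed data.}\end{cases}$$

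For fixed $i$, the scores of all $I\subseteq\{1,\dots,i\}$ sum to at most 1. If they are estimated to within $\lambda/2$, FINDSETS keeps at most $2/\lambda$ sets after each round. It also returns every $I$ with $|R|+|I|\le k$ such that

$$(\mathrm B.1)\qquad \mathrm{score}_i(I\cap\{1,\dots,i\})\ge2\lambda\quad\text{for all } i.$$

Put $\rho=c^{k/2}4^{-k}\tau/2$. If $\mathrm{err}(R)\ge\tau/2$, then by (A.1) the feature set of any useful block has $\|g^I\|_2\ge\rho$. With queries we take $\lambda=\rho^2/2$, and (B.1) follows at once.

With smoothed data we take

$$\zeta=\Big(\frac{\delta}{2s(12K)^k}\Big)^2,\qquad \lambda=\tfrac12(c/4)^k\zeta^2\rho^2 .$$

Then (B.1) follows, for useful blocks inside short target rules, from the next lemma. The argument extends the one in [15] to several levels. In both settings $1/\lambda$ is polynomial.

**LEMMA B.1.** *With smoothed data, the following holds with probability at least $1-\delta/2$. For every short target rule $T$, every $R\subseteq T$, and all sets $I'\subseteq I$ of features of $T\setminus R$,*

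$$\|g^{I'}\|_2\ge(\sqrt c/2)^k\,\zeta\,\|g^{I}\|_2 .$$

*Proof.* Let $G_I=\mathbb E[g\mid x_I]$. For two assignments $a,b$ to the features in $I$, put

$$\partial_{a,b}G_I=\sum_{J\subseteq I}(-1)^{|J|}G_I(a_{I\setminus J},b_J),\qquad M_I=\max_{a,b}|\partial_{a,b}G_I| .$$

We have $g^I(a)=\mathbb E_b\,\partial_{a,b}G_I$ and $\partial_{a,b}G_I=\partial_{a,b}g^I$. Every assignment has probability at least $c^{|I|}$. Hence

$$(\mathrm B.2)\qquad \|g^I\|_2\le M_I\le(2/\sqrt c)^{|I|}\|g^I\|_2 .$$

Fix $T,R,I,I'$, and condition on the level probabilities of all features outside $I$. This determines $G_I$. Assume $M_I>0$, since otherwise there is nothing to prove. Choose $a,b$ attaining $M_I$. Then $a_i\ne b_i$ for all $i\in I$.

Let $P=\partial_{a_{I'},b_{I'}}G_{I'}$, so that $|P|\le M_{I'}$. For $i\in I\setminus I'$, use the probabilities of the levels other than $b_i$ as coordinates, and let $u_i$ be the probability of $a_i$. With the other coordinates fixed, $P$ is a multilinear polynomial in the $u_i$. The coefficient of $\prod_i u_i$ is $\pm M_I$.

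For $v\ne0$ and any $w$,

$$\int_0^1|vu+w|^{-1/2}\,du\le2\sqrt2\,|v|^{-1/2}.$$

Integrate the $u_i$ one at a time, integrate the other coordinates over $[0,1]$, and bound each feature's density by $K\ge1$. This gives $\mathbb E|P|^{-1/2}\le(3K)^kM_I^{-1/2}$. By Markov's inequality,

$$\Pr[M_{I'}<\zeta M_I]\le(3K)^k\sqrt\zeta .$$

There are at most $s4^k$ choices of $(T,R,I,I')$. A union bound and (B.2) finish the proof. $\square$

**B.2 Estimation** If $y\in\{0,1\}$ is a noisy label of $x$, then $(1-y-\eta)/(1-2\eta)$ has mean $1-f(x)$. There are at most $(d2^m+1)^k$ rules of length at most $k$, and each has probability at least $c^k$. Put

$$\xi=\min\{8^{-k}\tau/16,\ \lambda/(6(2m)^k)\}.$$

By Hoeffding's inequality, a polynomial times $\log(2d)/(1-2\eta)^2$ examples give the following with probability at least $1-\delta/2$.

1. For every rule of length at most $k$, both $\mu(R)$ and $\mathrm{err}(R)$ are estimated to within $\xi$. Estimates are clipped to $[0,1]$.
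2. For every set of at most $t$ such rules, the fraction of examples covered is within $\varepsilon/8$ of the probability covered.

With queries, the learner generates these examples itself.

With smoothed data, the scores can be computed from the same estimates, because

$$\|g^I\|_2^2=\sum_{J\subseteq I}(-1)^{|I\setminus J|}\sum_{z}\mu(x_J=z)\,\mathrm{err}(R\wedge\{x_J=z\})^2 .$$

The resulting error is at most $3\xi(2m)^k\le\lambda/2$.

With queries we use

$$\mathrm{score}_i(I)=\sum_{J\subseteq I}(-1)^{|I\setminus J|}\,\big\|\mathbb E[g\mid x_J,x_{>i}]\big\|_2^2 .$$

Each squared norm equals $\mathbb E[(1-f(x))(1-f(x'))]$. Here $x$ and $x'$ are drawn conditional on $R$. They share the features in $J$ and the features above $i$ that $R$ does not use, and are otherwise independent. Fresh pairs of queries estimate this expectation.

While all estimates are accurate, at most $2(2B)^k\cdot4d/\lambda$ scores are requested. So a polynomial times $\log(2d)/(1-2\eta)^4$ queries per score make all scores accurate to within $\lambda/2$ with probability at least $1-\delta/2$.

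**B.3 Proof of Theorem 4.1** Assume the events above, which together have probability at least $1-\delta$.

Let $T$ be a short target rule, so $\mathrm{err}(T)=0$. Suppose GROW is called on some $R\subseteq T$ and does not stop in step 1. Lemma A.1 gives a useful block $S\subseteq T\setminus R$. FINDSETS returns its feature set by (B.1), and $S$ passes by Lemma A.3. So GROW is called on a longer subrule of $T$. Starting from the empty rule, we conclude that Pool contains a subrule of $T$. That subrule covers every pattern that $T$ covers.

Let $h^*$ consist of one such subrule for each short target rule. The long target rules cover probability at most $s(1-c)^k\le\varepsilon/8$. Thus $\mu(h^*)\ge\mu(f)-\varepsilon/8$.

Let $h$ be the current rule set in the covering loop. Since $h^*$ has at most $s$ rules, each round gains at least a $1/s$ fraction of $\widehat\mu(h^*)-\widehat\mu(h)$. After $t$ rounds this difference is at most $e^{-t/s}\le\varepsilon/4$. Allowing $\varepsilon/8$ for each of the two sample fractions,

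$$\mu(h)\ge\mu(f)-5\varepsilon/8 .$$

Every rule in Pool has error rate at most $2\tau$, so $\Pr[h=1,f=0]\le2\tau t=\varepsilon/8$. Therefore

$$\Pr[h\ne f]=2\Pr[h=1,f=0]+\mu(f)-\mu(h)<\varepsilon .$$

Both $k$ and $\ln(2/\tau)$ are $O(\log(s/\varepsilon))$. Theorem 4.2 thus bounds the number of calls, and the size of Pool, by $(s/\varepsilon)^{O(\log\log(s/\varepsilon))}$. Each call examines at most $2^{mk}\cdot2/\lambda$ blocks. The work per call, and per pool rule in the covering loop, is polynomial in $d$, $s/\varepsilon\delta$ and $1/(1-2\eta)$. $\square$

## C Proof that No Learner Is Much Faster

Fix an integer $\Lambda\ge10C$. In this appendix, hidden constants may depend on $\Lambda$, all instances are sufficiently large, and $k$ denotes the size of a hitting set.

**C.1 A Hitting Set Problem with a Gap** A *hitting set* of a family $\mathcal E$ of subsets of $V$ is a subset of $V$ that meets every member of $\mathcal E$. Lokshtanov, Marx and Saurabh [18] proved $k^{\Omega(k)}$ lower bounds for exact problems of this kind. We need such a bound with an arbitrarily large constant gap.

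The proof uses constraints that must be satisfied from short lists, as in [11]. It also uses the idea from [22] of identifying a polynomial on a line by its value at one reference point.

**LEMMA C.1.** *A 3CNF formula on $\nu$ variables can be mapped, in time $2^{o(k)}$, to a triple $(V,\mathcal E,k)$ with the following properties.*

1. *$k\log k=\Theta(\nu)$, $|V|=k^{4/3}$, $|\mathcal E|=2^{o(k)}$, and each set in $\mathcal E$ has at most $k^{5/6}$ elements.*
2. *If the formula is satisfiable, there is a hitting set of size $k$.*
3. *Otherwise there is no hitting set of size at most $\Lambda k$.*

*Proof.* Put

$$\beta=(2\Lambda)^{-10}/4,\qquad L=\lceil4\Lambda/\beta\rceil,\qquad \kappa=\beta/L^2 .$$

Let $q$ be the least prime with $(\kappa q/3)^3\lfloor\log_2q\rfloor\ge\nu$. Set $k=q^3$ and $D=\lfloor\kappa q\rfloor$. Bertrand's postulate gives $k\log k=\Theta(\nu)$.

Assign the variables to points of the grid $Z=\{0,\dots,\lfloor D/3\rfloor\}^3\subseteq\mathbb F_q^3$, with at most $\lfloor\log_2q\rfloor$ variables at each point. A field element placed at a point gives values to its variables through its low binary digits.

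A *view* is a nonempty set $U\subseteq\mathbb F_q^3$ of at most $q^{3/2}$ points. A labeling $\sigma:U\to\mathbb F_q$ is *valid* if

* it is a polynomial of degree at most $D$ on every line contained in $U$, and
* it satisfies every clause whose variables all lie at points of $U$.

Let $V=\mathbb F_q^3\times\mathbb F_q$. For each view $U$, put into $\mathcal E$ every subset of $U\times\mathbb F_q$ that meets the graph of every valid labeling of $U$. These sets have size at most $q^{5/2}=k^{5/6}$. Exhaustive enumeration lists them in time $2^{O(k^{5/6})}$. This proves part 1.

A satisfying assignment defines a function on $Z$. Interpolation extends it to a polynomial on $\mathbb F_q^3$ of total degree at most $D$. Its graph has $k$ elements, and its restriction to each view is valid. This proves part 2.

For part 3, let $H$ be a hitting set with $|H|\le\Lambda k$, and write $H_z=\{a:(z,a)\in H\}$. Every view $U$ has a valid labeling whose graph lies in $H$. Otherwise $(U\times\mathbb F_q)\setminus H$ would be a member of $\mathcal E$ that $H$ misses.

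For a line $\ell$, let $\mathcal P(\ell)$ be the set of polynomials of degree at most $D$ on $\ell$ whose graphs lie in $H$. Say that $w$ *pins* $z$ if $w=z$, or if the members of $\mathcal P(\ell)$ take distinct values at $w$, where $\ell$ is the line through $z$ and $w$.

Fix $z$. The $q^2+q+1$ lines through $z$ partition the other points. So all but a $\beta$ fraction of them satisfy

$$\sum_{v\in\ell\setminus\{z\}}|H_v|\le\Lambda q/\beta .$$

Such a line has $|\mathcal P(\ell)|<L$. Indeed, the graphs of $L$ distinct polynomials over $\ell\setminus\{z\}$ would contain at least

$$L(q-1)-\binom L2D\ \ge\ L(q-1)-\beta q/2\ >\ \Lambda q/\beta$$

elements. On such a line, two members of $\mathcal P(\ell)$ agree at no more than $\binom L2D\le\beta(q-1)$ points in total. Hence a uniformly random $w$ fails to pin $z$ with probability at most $2\beta$.

At least half of all points have $|H_w|\le2\Lambda$. A random one of these fails to pin $z$ with probability at most $4\beta=(2\Lambda)^{-10}$. Choose $u=\lfloor\log k/(10\log2\Lambda)\rfloor+1$ of them independently. By a union bound, some outcome is a set $W$ such that every $z$ is pinned by a point $w(z)\in W$. The number of labelings $\alpha$ of $W$ with graph in $H$ is at most $(2\Lambda)^u\le2\Lambda k^{1/10}$.

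Each such $\alpha$ defines a labeling $A_\alpha$ of $Z$. If $w(z)=z$, put $A_\alpha(z)=\alpha(z)$. Otherwise let $\ell$ be the line through $z$ and $w(z)$. At most one member of $\mathcal P(\ell)$ equals $\alpha(w(z))$ at $w(z)$. Let $A_\alpha(z)$ be its value at $z$, or 0 if there is none.

Suppose the formula is unsatisfiable. For each $\alpha$ choose a clause that $A_\alpha$ violates. Let $U$ consist of $W$, the points $z$ of all chosen clauses, and the lines joining these $z$ to $w(z)$. Then $|U|\le u+6\Lambda qk^{1/10}\le q^{3/2}$, so $U$ is a view.

Take a valid labeling $\sigma$ of $U$ with graph in $H$, and let $\alpha$ be its restriction to $W$. By pinning, $\sigma$ agrees with $A_\alpha$ on the points of the clause chosen for $\alpha$. So $\sigma$ violates that clause, which contradicts validity. $\square$

**C.2 The Target** If $\mathcal E$ contains the empty set, the formula is unsatisfiable. We therefore assume that it does not. Let $r=\lceil216\ln k\rceil$. A pattern consists of

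* $\Lambda+1$ *tables*, each holding $r$ bits for every element of $V$, and
* $\Lambda$ *addresses* $a^1,\dots,a^\Lambda\in\{0,1\}^{2k}$.

There are $d=O(k^{4/3}\log k)$ features in all.

Choose a uniformly random map $\pi:\{0,1\}^{2k}\to\mathcal E$. Except with probability

$$3^{2k}|\mathcal E|\,(1-1/|\mathcal E|)^{2^k}=o(1),$$

the map remains onto $\mathcal E$ whenever at most $k$ address bits are fixed. Assume that it has this property.

**DEFINITION C.1.** *A table is full if every element of $V$ has at least $r/4$ ones in it. A set $E\in\mathcal E$ is blank in a table if all bits of its elements are zero there. Stage $l\in\{1,\dots,\Lambda\}$ objects if table $l$ is full and $\pi(a^l)$ is blank in all of the tables $l+1,\dots,\Lambda+1$. The target $f$ equals 1 exactly when no stage objects.*

Evaluating $f$ requires no knowledge of a hitting set. Put $s=2^{5k}$, so that $d\le(\log_2s)^2$.

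**LEMMA C.2.** *If $\mathcal E$ has a hitting set $H$ of size $k$, then $f$ is computed exactly by at most $s$ rules.*

*Proof.* A *selection* chooses one of the $r$ bits of each element of $H$. In a fixed full table, a random selection consists of ones with probability at least $4^{-k}$. So $d4^k$ independent selections all fail with probability at most $e^{-d}$. There are at most $2^d$ tables. Hence some family $\mathcal F$ of at most $d4^k$ selections contains an all-ones selection for every full table.

Take a pattern with $f=1$. Let $l$ be the largest index in $\{1,\dots,\Lambda\}$ whose table is full, or 0 if there is none. Form a rule by fixing the following bits to their values in the pattern.

1. For each $j$ with $l<j\le\Lambda$, the $r$ bits of an element that has fewer than $r/4$ ones in table $j$.
2. If $l\ge1$, the address $a^l$, and one bit equal to 1 that belongs to an element of $\pi(a^l)$ in a table above $l$. Such a bit exists because stage $l$ does not object.
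3. If $l\ge1$, the bits of a selection from $\mathcal F$ that is all ones in table $l$.

Consider any pattern covered by this rule. Stages above $l$ cannot object, by item 1. Stage $l$ cannot object, by item 2. Since $H$ is a hitting set, item 3 ensures that no member of $\mathcal E$ is blank in table $l$, so no stage below $l$ can object. The rule therefore covers only positive patterns.

Every positive pattern is covered by a rule of this form. The number of such rules is at most

$$(\Lambda+1)\,(|V|2^r)^\Lambda\cdot 4^kd\cdot d4^k=16^k\,k^{O(1)}\le s.\qquad\square$$

**LEMMA C.3.** *Suppose $\mathcal E$ has no hitting set of size at most $\Lambda k$. Let $\mu$ be any product distribution whose bits have means in $[1/3,2/3]$. Then every rule set $h$ with at most $s^C$ rules has error at least $2^{-4k}$.*

*Proof.* Call a pattern *typical* if all its tables are full. Typical patterns are positive, because no nonempty set is blank in a full table. By Hoeffding's inequality, a random pattern fails to be typical with probability at most $(\Lambda+1)|V|e^{-r/72}\le1/2$.

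Call a rule *narrow* if it has fewer than $\Lambda k$ literals. The other rules of $h$ cover probability at most $2^{5Ck}(2/3)^{\Lambda k}\le1/8$. We may assume that $h$ has error at most $1/8$. Then the typical patterns covered by narrow rules of $h$ have probability at least $1/4$.

Let $x$ be such a pattern and $R$ a narrow rule of $h$ covering it. For some $l$, the rule fixes fewer than $k$ bits of the address $a^l$. Also, fewer than $\Lambda k$ elements of $V$ have a bit, in any table, that $R$ requires to be 1. These elements do not form a hitting set, so some $E\in\mathcal E$ avoids them all.

Change the free bits of $a^l$ so that $\pi(a^l)=E$. Then set all bits of $E$ to zero in the tables above $l$. The new pattern is still covered by $R$. Table $l$ is unchanged and so is still full. Thus stage $l$ objects, and the new pattern is a false positive of $h$.

The changes lie in a set $J$ of features determined by $(l,E)$, with

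$$|J|\le2k+\Lambda rk^{5/6}=2k+o(k).$$

Let $\phi=\Pr[h=1,f=0]$. Each assignment to $J$ has probability at least $3^{-|J|}$. So the patterns that agree outside $J$ with some false positive have probability at most $3^{|J|}\phi$. Summing over $(l,E)$,

$$\tfrac14\le\Lambda\,|\mathcal E|\,3^{2k+o(k)}\phi .$$

Since $|\mathcal E|=2^{o(k)}$ and $9<16$, we get $\phi\ge2^{-4k}$. $\square$

**C.3 Proof of Theorem 4.3** Given a 3CNF formula, build $(V,\mathcal E,k)$ and $\pi$ in time $2^{O(k)}$. Take $\mu$ to be uniform, or draw its means uniformly from $[1/3,2/3]$ in the smoothed case. Run the supposed learner on $f$ with size parameter $s$, and stop it after $s^{\gamma\log\log s}$ steps. Definition C.1 lets us supply examples and answer queries.

Accept if the learner returns at most $s^C$ rules whose error on $2^{6k}$ fresh examples is at most $2^{-4.5k}$.

If the formula is satisfiable, Lemmas C.1 and C.2 show that $f$ has at most $s$ rules. With probability at least $2/3$ the output has error at most $2^{-5k}$, so we accept with probability at least $2/3-o(1)$. If the formula is unsatisfiable, Lemmas C.1 and C.3 and a Chernoff bound show that we accept with probability $o(1)$.

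The total time is

$$2^{O(k)}\,s^{\gamma\log\log s}=2^{O(\gamma k\log k)+O(k)}=2^{O(\gamma\nu)+o(\nu)},$$

where the hidden constants depend only on $C$. For small enough $\gamma$ this contradicts randomized ETH. $\square$
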